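# On the Limits of Optimizing Spectrum Lease Duration Beyond Max-Min Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Abouzeid, Khan and Matinmikko-Blue find the optimal duration of a spectrum lease with $O(N^2\log\Lambda+N^3)$ revenue evaluations, for $N$ operators and durations up to $\Lambda$. They assume three structural properties of the revenue functions, and a Max-Min entry rule that amounts to two rounds of elimination of dominated strategies. Can their result be extended to operators who reason further?

We show that each round costs a factor of order $N$. For fixed even $r$, and under the same properties, $r$ rounds give $\Theta(N^r)$ candidate sets of entrants in the worst case. Algorithms that rely only on these properties need $\Omega(N^{r+1})$ evaluations, which is tight when $\log\Lambda=O(N)$. Under unlimited elimination, and under the best or the worst pure Nash equilibrium, the optimal utilization is NP-hard to approximate within a factor $2^N$ when parameters are written in binary. This holds in the original Gaussian model with one channel, on markets that have all three properties. Exact optimization in the Gaussian model remains NP-hard when the entry game is dominance solvable for every duration. All lower bounds are worst-case results and use finely tuned parameters.

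**Index Terms.** Spectrum license, lease duration, Stackelberg game, iterated dominance, lower bounds, inapproximability.

## I. Introduction

A regulator who auctions exclusive spectrum licenses must decide how long they last. Short leases let channels follow demand, while long leases let operators recover their investments. The duration therefore determines which operators take part, and choosing it requires a prediction of their entry decisions.

In [1], this choice is modeled as a two-stage Stackelberg game. *First*, the regulator announces a duration. *Second*, each operator enters if it can afford the lease and expects enough revenue. The second stage may have several Nash equilibria, so [1] adopts a Max-Min rule: an operator enters if it would be satisfied even when every operator that might enter does so. The key observation in [1] is that varying the one scalar decision then produces only polynomially many sets of entrants. In this paper, we ask how much of this tractability is due to the entry rule.

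The closest work besides [1] is [2], which studies spectrum partitioning. It replaces a more cautious entry rule by iterated elimination of strictly dominated strategies, with undecided operators staying out. Finitely many rounds of elimination in entry games are studied in [3] for econometric identification. In [4], a scalar contract parameter is shown to have exponentially many critical values, and optimizing it is shown to be NP-hard by a reduction from Subset Sum. There, a single agent optimizes a combinatorial set function. In [5], inapproximability is proved for a pessimistic leader who commits to a mixed strategy in a normal-form game with several followers. The reductions in [4], [5] design set functions or payoff tables. In the model of [1], an operator has only six parameters, and operators interact only through one auction with independent Gaussian bids.

In Section III-A, we extend the algorithm of [1] to $r$ rounds of elimination. In Section III-B, we show that a Gaussian market can carry out any sequence of "compare and subtract" steps on the lease duration. This construction is our first contribution. The market can then read the digits of the duration, in the manner of a successive-approximation analog-to-digital converter.

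Our second contribution, in Section III-C, is a pair of tight lower bounds for a fixed number of rounds. For $r=2$, they show that the $N^3$ term of [1] cannot be removed by an algorithm that uses only the structural properties assumed there.

Our third contribution, in Section III-D, is the hardness of the regulator's problem under unlimited elimination and under Nash equilibrium. The Max-Min rule was introduced in [1] to obtain a unique outcome, and we show that uniqueness alone does not make exact optimization tractable. The reductions borrow two standard devices: grouping variables into digits, as in [6], and keeping two copies of each gate, as in [7]. Section IV gives two small examples.

## II. Problem Formulation

We recall the model of [1] with complete information, which is a special case of its incomplete information setting. Table I lists the main notation.

**Table I. Main notation.**

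| Notation | Description |
|---|---|
| $N$, $M$, $T$ | Number of operators, number of channels, lease duration |
| $\mu_k,\sigma_k,a_k$ | Mean, standard deviation and autocorrelation of operator $k$'s revenue |
| $\rho_k$ | Correlation between operator $k$'s bid and revenue |
| $\lambda_k$ | Minimum expected revenue (MER) of operator $k$ |
| $\Lambda_k$, $\Lambda$ | Longest lease that $k$ can afford, and $\max_k\Lambda_k<\infty$ |
| $R_k(S,T)$, $U(S,T)$ | Revenue and objective functions when the set $S$ enters |
| $\phi$, $\Phi$ | Standard normal density and distribution function |

### A. System Model

Revenues are independent stationary first order Gaussian autoregressive processes, and $a_k,\rho_k\in[0,1)$. By [1, eqs. (3)–(5)], the bid of operator $k$ per time slot is $\mu_k+v_k(T)\sigma_k\zeta_k$, where the $\zeta_k$ are independent standard normal variables and

$$v_k(T)^2=T^{-2}\sum_{i,j=1}^{T}a_k^{|i-j|}.$$

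The $M$ highest bidders in $S$ win. Writing $E[X;\mathcal E]$ for $E[X1_{\mathcal E}]$, we have

$$R_k(S,T)=T\,E\big[\mu_k+\rho_kv_k(T)\sigma_k\zeta_k\,;\ k\text{ wins}\big],\qquad U(S,T)=\frac1T\sum_{k\in S}R_k(S,T).$$

We call such an instance a *Gaussian market*. In statements about running time, its parameters are rational numbers written in binary.

### B. Properties of the Revenue and the Objective Function

The algorithm of [1] rests on three properties, which are needed only for $1\le T\le\Lambda$. In Properties 1 and 3, either phase may be empty.

**Property 1.** $R_k(S,T)$ strictly increases and then strictly decreases in $T$.

**Property 2.** $R_k(S,T)$ does not increase when an operator is added to $S$.

**Property 3.** $U(S,T)$ is nonincreasing and then nondecreasing in $T$.

## III. Stackelberg Game Formulation and Lower Bounds

### A. Stackelberg game formulation

The operators who wish to enter against a set $S$ form the set

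$$\mathrm{BR}_T(S)=\{k:\ T\le\Lambda_k,\ R_k(S\cup\{k\},T)\ge\lambda_k\}.$$

Put $S_0(T)=\emptyset$ and $S_{i+1}(T)=\mathrm{BR}_T(S_i(T))$. Under Property 2, the map $\mathrm{BR}_T$ reverses inclusions, so

$$S_0\subseteq S_2\subseteq S_4\subseteq\cdots\subseteq S_3\subseteq S_1 .$$

Odd rounds list the operators who may still enter, and even rounds list those who are sure to enter. The largest set of interested operators in [1] is $S_1$, and the Max-Min outcome is $S_2$. We consider four entry rules.

- **(R1)** *$r$ rounds*, for even $r\ge2$. The set $S_r(T)$ enters. Its values as $T$ varies are the *candidate sets*.
- **(R2)** *Unlimited elimination.* The set $\bigcup_iS_{2i}(T)$ enters, so undecided operators stay out as in [2].
- **(R3)** *Best equilibrium.* The pure Nash equilibrium $S=\mathrm{BR}_T(S)$ with the largest $U(S,T)$ enters.
- **(R4)** *Worst equilibrium.* The pure Nash equilibrium with the smallest $U(S,T)$ enters.

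Under (R3) and (R4), a duration without a pure equilibrium has value zero. With $S(T)$ denoting the entering set, the regulator solves

$$OP:\quad \max_{T\in\mathbb Z^+}\ U(S(T),T).$$

The interval method of [1] gives the following benchmark.

**Proposition 1.** *Fix an even $r$ and assume Properties 1–3. Under (R1) there are $O(N^r)$ candidate sets, and $OP$ can be solved with $O(N^r\log\Lambda+N^{r+1})$ evaluations of the revenue functions.*

*Proof.* Suppose $S_i$ is constant on an interval of durations. By Property 1, each operator belongs to $S_{i+1}$ on a subinterval. Binary searches for the revenue peak and for the two endpoints find this subinterval with $O(\log\Lambda)$ evaluations. Each round therefore splits an interval into at most $2N+1$ pieces. After $r$ rounds, Property 3 lets us test only the endpoints of each piece, at $O(N)$ evaluations per piece. ∎

### B. Markets that compare and subtract

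A *cascade* consists of positive integers $L,Q,K$ and a finite set of *gates*. Gate $k$ has a level $l_k\in\{1,\dots,L\}$, a positive integer weight $w_k$ and an integer threshold $\theta_k$. Every level contains a gate, and some gates may be marked *transient*. For an integer $t$, the *reading* at level $l$ is

$$z_l(S,t)=Qt-\sum_{\text{gates } j\in S,\ l_j<l}w_j .$$

A cascade has two further players, which are not gates. The *giant* $g$ has level $0$ and threshold $0$. The *rival* $o$ has level $L+1$ and an integer threshold. A *context* is a subset of $\{g,o\}$, and contexts are ordered by

$$\emptyset\prec\{o\}\prec\{g\}\prec\{g,o\}.$$

Each player $k$ has a *home context* $C_k$ not containing $k$, with $C_g=\emptyset$.

**Proposition 2.** *Given a cascade and an integer $G\ge4$, let $W=G+QK+\sum_k w_k+\sum_k|\theta_k|$. In polynomial time one can compute an integer $T_0$ with $O(L^2\log^2W)$ bits and a Gaussian market whose operators are the players and a set $I$ of $L+1$ incumbents. The market has $M=1$, $\rho_k=0$, a common autocorrelation, $\sigma_k\le\mu_k/2$ and $\Lambda_k=T_0+K-1$. It satisfies Properties 1–3. For $1\le T=T_0+t\le\Lambda$ the following hold, and no entry comparison in them is a tie.*

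- **(A1)** *$I\subseteq\mathrm{BR}_T(S)$ for every $S$.*
- **(A2)** *If $t\ge0$, then $S_1(T)$ consists of all operators except the transient gates with $Qt<\theta_k$.*
- **(A3)** *Let $S\supseteq I$. No transient gate is in $\mathrm{BR}_T(S)$. For any other player $k$, put $C=(S\setminus\{k\})\cap\{g,o\}$.*
  - *If $C=C_k$, then $k\in\mathrm{BR}_T(S)$ exactly when $z_{l_k}(S,t)\ge\theta_k$.*
  - *If $C\succ C_k$, then $k\notin\mathrm{BR}_T(S)$.*
  - *If $C\prec C_k$ and $t\ge0$, then $k\in\mathrm{BR}_T(S)$.*
- **(A4)** *$U(S,T)\ge G/2$ if $g\in S$, and $U(S,T)\le2$ otherwise.*

*Proof.* See Appendix A. ∎

The idea is as follows. A gate is competitive only with a small probability, proportional to its weight. Earlier levels bid on a much larger scale than later ones. A gate therefore loses to nearly every competitive bid from an earlier level and hardly notices later levels. One incumbent per level forces the winners of that level to bid unusually high, which suppresses interference within the level.

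When all home contexts are empty, we may take $G=4$ and delete $g$ and $o$. We call the result the *plain market* of the cascade.

### C. Lower bounds for a fixed number of rounds

**Proposition 3.** *Fix an even $r\ge2$ and use rule (R1).*

*(a) For every $b\ge2$, there is a one-channel Gaussian market satisfying Properties 1–3 with at most $2rb$ operators and at least $b^r$ candidate sets.*

*(b) Suppose an algorithm accesses the revenue functions only by evaluating them, and solves $OP$ with probability at least $2/3$ for all revenue functions satisfying Properties 1–3. Then it needs $\Omega(N^{r+1})$ evaluations in the worst case, even when $\log\Lambda=O(\log^2N)$.*

*Proof.* See Appendix B. ∎

Each round extracts one more base-$b$ digit of the duration. The count in Proposition 1 is therefore tight, and so is its evaluation bound over instances with $\log\Lambda=O(N)$. Part (b) does not apply to algorithms that exploit the Gaussian formulas. The next two propositions do.

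### D. Hardness for deeper reasoning and for equilibria

**Proposition 4.** *Consider one-channel Gaussian markets that satisfy Properties 1–3 and have $\rho_k=0$ and $\sigma_k\le\mu_k/2$.*

*(a) Under each of (R2), (R3) and (R4), it is NP-hard to find a duration whose value is at least $2^{-N}$ times the optimum.*

*(b) Assume the Exponential Time Hypothesis (ETH). There is $c>0$ such that, for every sufficiently large even $r$, no algorithm achieves this guarantee under (R1) in time $O(\ell^{cr})$, where $\ell$ is the input length.*

*Proof.* See Appendix C. ∎

In these markets, the digits of $T-T_0$ select items of a Subset Sum instance. The giant enters exactly when the selection is a solution. On the same markets, the algorithm of [1] solves the Max-Min problem with polynomially many evaluations.

One might suspect that the difficulty comes from multiple equilibria. Call the entry game *dominance solvable* if iterated elimination of strictly dominated strategies leaves one outcome. That outcome is the unique Nash equilibrium, and (R2)–(R4) agree.

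**Proposition 5.** *Consider one-channel Gaussian markets whose entry game is dominance solvable for every $T$.*

*(a) For every $n\ge1$, there is such a market with $2n+5$ operators that satisfies Properties 1–3 and has at least $2^n$ different equilibrium sets as $T$ varies.*

*(b) Solving $OP$ exactly under (R2)–(R4) is NP-hard on this class.*

*Proof.* See Appendix D. ∎

Part (b) uses unequal bid correlations. We do not claim Properties 1–3 or an approximation gap for those instances.

## IV. Numerical Examples

**Example 1.** Take $r=b=2$ in Appendix B, so that $Q=1$. Level 1 has gates $E_1$ (transient) and $D_1$, each of weight 2 and threshold 2. Level 2 has gates $E_2$ and $D_2$, of weight 1 and thresholds $-1$ and $1$. For $t=0,1,2,3$, the readings $z_2(S_1,t)$ are $-2,-1,-2,-1$. The gates entering under the Max-Min rule form the sets $\emptyset$, $\{E_2\}$, $\{D_1\}$ and $\{D_1,E_2\}$.

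**Example 2.** For items $3,5$ and target $5$, Appendix C gives $Q=9$ and one gate on each of four levels. Their (threshold, weight) pairs are $(18,15)$, $(9,4)$, $(6,9)$ and $(5,18)$. The plain market behaves as follows.

| $t$ | Readings at levels 1–4 | Gates in equilibrium |
|---|---|---|
| 0 | $0,0,0,0$ | none |
| 1 | $9,9,5,5$ | 2, 4 |
| 2 | $18,3,3,3$ | 1 |
| 3 | $27,12,8,-1$ | 1, 2, 3 |

The third reading runs through all subset sums, and gate 4 enters only at the target.

## V. Conclusion

The polynomial bound of [1] depends on limiting how far operators reason. Under Properties 1–3, a fixed even number $r$ of rounds gives $\Theta(N^r)$ candidate sets in the worst case. With unlimited elimination or pure equilibrium entry, even a coarse approximation is NP-hard.

The hard markets have autocorrelation close to one, finely tuned MERs and exponentially long leases. The last feature is unavoidable under (R1) and (R2), where one can scan all durations. Several questions remain: (a) whether the term $N^r\log\Lambda$ is necessary, (b) whether dominance solvable markets admit an approximation scheme, and (c) whether random perturbation of the MERs restores tractability.

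## Appendix A. Proof of Proposition 2

Put

$$H=32\lceil\log_2W\rceil,\quad p=2^{-(L+1)H^2},\quad \kappa=p^2,\quad T_0=\kappa^{-(L+4)},\quad \eta=\frac1{QT_0}.$$

We use freely that $4\le W$, that $L,Q,K,G\le W$, that $N\le3W$ and that $p\le W^{-100}$. In particular, $\kappa^{L+5}\le\eta\le\kappa^{L+4}$ and $\Lambda\le2T_0$.

### 1. Ideal bids

We first study bids $1+B_k$ that do not depend on $T$. The incumbents are a *floor* and one *guard* for each level.

| Operator | $B_k$ |
|---|---|
| Floor | $0$ |
| Guard of level $l$ | $\kappa^l(H+\zeta_k)$ |
| Gate | $\kappa^{l_k}c_k(\zeta_k-c_k)$, where $\Phi(-c_k)=\eta w_k$ |
| Rival | $\kappa^{L+1}\zeta_k$ |
| Giant | $G-1+G\zeta_k/2$ |

Since $\Phi(-H)\ge\phi(H+1)\ge2^{-H^2}\ge\eta W$, we have $c_k\ge H$. Also $\kappa c_k^2\le2\kappa\ln(1/\eta)\le1/100$. Thus, for $k\ne g$, both $|E B_k|$ and the standard deviation of $B_k$ are at most $1/100$.

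For a gate $j$ and $x\ge0$, write $P[B_j>\kappa^{l_j}x]=\eta w_jh_j(x)$, where

$$h_j(x)=\Phi(-c_j-x/c_j)/\Phi(-c_j).$$

The standard bounds $y\le\phi(y)/\Phi(-y)\le y+1/y$ for $y>0$ give $1\le-h_j'(x)/h_j(x)\le1+(x+1)/c_j^2$. The last expression is at most 2 for $x\le H$. Hence

$$1-2x\le h_j(x)\le e^{-x}\quad(x\ge0),\qquad h_j(H)\ge e^{-2H}.\tag{1}$$

It follows that $E[B_k\mid B_k>0]\le\kappa^{l_k}$ for every gate. The same bound holds for the rival.

Let $F_C$ be the distribution function of the largest $B_j$ among the guards and a context $C$. Then

$$F_C(0)\ge2^{-LH^2}\Phi(-2)/2\ge p.$$

A player $k\notin C$ beats $I\cup C$ with probability

$$q_k(C)=E[F_C(B_k);B_k>0]\ge p\,P[B_k>0]\ge p\eta.$$

Let $E_{k,C}$ denote expectation conditioned on this event. For every $\psi\ge0$,

$$E_{k,C}\,\psi(B_k)\le p^{-1}E[\psi(B_k)\mid B_k>0].\tag{2}$$

### 2. The effect of gates

For a gate $j\ne k$, put $J_{kj}=E_{k,C}\,h_j(B_k/\kappa^{l_j})\in[0,1]$. We claim that

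$$\big|J_{kj}-1_{\{l_j<l_k\}}\big|\le\frac1{100W}.\tag{3}$$

There are three cases.

*First*, suppose $l_j<l_k$. Then (1) and (2) give $1-J_{kj}\le2\kappa/p=2p$.

*Second*, suppose $k=g$. The density of $B_g$ given $B_g>0$ is at most 1, so (1) and (2) give $J_{gj}\le\kappa/p=p$.

*Third*, suppose $k$ is a gate and $l_j\ge l_k$. Put $s=\kappa^{l_k}$. Under $E_{k,C}$, the event $B_k\le Hs/2$ has probability at most

$$\frac{F_C(Hs/2)}{h_k(H)F_C(Hs)}\le e^{2H}\,\frac{\Phi(-H/2)}{\Phi(0)}\le e^{2H-H^2/8}\le e^{-H/2}.$$

Here we kept the factor of $F_C$ that belongs to the guard of level $l_k$, and used that the other factors are nondecreasing. Outside this event, $h_j(B_k/\kappa^{l_j})\le e^{-H/2}$. Hence $J_{kj}\le2e^{-H/2}\le2W^{-16}$. This proves (3).

Let $P_k(S)$ be the ideal probability that $k$ wins in $S\cup\{k\}$. For a player $k$, a set $S\supseteq I$, and $C$ as in (A3), independence gives

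$$P_k(S)=q_k(C)\,E_{k,C}\prod_{\text{gates }j\in S\setminus\{k\}}\big(1-\eta w_jh_j(B_k/\kappa^{l_j})\big).$$

The product differs from its first order expansion by at most $\eta^2W^2$. Let $y$ be the total weight of the gates of $S$ with level less than $l_k$. By (3),

$$\left|\frac{P_k(S)}{q_k(C)}-1+\eta y\right|\le\frac{\eta}{50}.\tag{4}$$

### 3. The effect of the context

Put $\delta=\kappa^{L+2}\ge10\eta W$. We claim that

$$q_k(C')\le(1-\delta)\,q_k(C)\quad\text{if }C\prec C'\text{ and }k\notin C\cup C'.\tag{5}$$

Consider first adding $o$ to $C$, and put $s=\kappa^{L+1}$. For $k\ne o$, we have $P[B_k\le s\mid B_k>0]\ge s/(10G)$. For a gate this follows from (1). For the giant, the density on $[0,s]$ is at least $2\phi(2)/G$.

Player $k$ loses because of $o$ whenever $0<B_k\le s<B_o$ and all guards and members of $C$ have $B_j\le0$. Since $q_k(C)\le P[B_k>0]$, the relative loss is at least $p\,\Phi(-1)s/(10G)\ge\delta$.

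Next, let $k\ne g$. We have $P[B_g\le1]\le\Phi(-1)$. By (2) and Markov's inequality, $B_k>1$ has probability at most $p$ under $E_{k,\emptyset}$. Therefore

$$q_k(\{g\})\le(\Phi(-1)+p)\,q_k(\emptyset)\le q_k(\emptyset)/4.$$

For a gate we also have $q_k(\{o\})\ge q_k(\emptyset)/2$. These comparisons cover all consecutive contexts available to $k$, and (5) follows.

### 4. The actual market

Put $\tau=\eta^{10}$. Let $\mu_k$ and $\sigma_k$ be the mean and standard deviation of $1+B_k$, with two changes. For gates, round both to rationals within $\tau$. For the floor, take $\sigma_k=\tau$. Set $\rho_k=0$ and $a_k=a=1-\tau/\Lambda$. Then the common factor $v(T)$ satisfies

$$1\ge v(T)\ge v(T)^2\ge a^\Lambda\ge1-\tau\qquad(T\le\Lambda).$$

Couple the actual and ideal bids through the same $\zeta_k$. Each bid changes by at most $G\tau$ in expected absolute value. A difference of two ideal bids is Gaussian with standard deviation at least $\kappa^{L+1}$. Their order can change only if this difference is at most $\sqrt\tau$ in absolute value, or changes by at least $\sqrt\tau$. So, for each $T\le\Lambda$,

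$$P[\text{the ranking of the bids changes}]\le N^2\sqrt\tau\,(\kappa^{-L-1}+2G)\le\eta^4.\tag{6}$$

The actual winning probability $P_k(S,T)$ thus satisfies (4) with $\eta/8$ on the right. The revenue is $\mu_kTP_k(S,T)$.

For each non-transient player, choose a rational MER with

$$\left|\frac{\lambda_k}{\mu_kT_0q_k(C_k)}-1-\eta\left(\theta_k-\tfrac12\right)\right|\le\frac\eta8.\tag{7}$$

Give each transient gate $\lambda_k=\mu_k\big(T_0+(\theta_k-\frac12)/Q\big)$, and each incumbent $\lambda_k=p/8$.

### 5. Verification of (A1)–(A4)

*(A1).* An incumbent wins with probability at least $p(1-\eta W)/2-\eta^4\ge p/4$ against any set, and its mean is at least 1.

*(A2).* A lone operator earns $\mu_kT$. This settles the transient gates. For the other players, $q_k(C_k)\le P[B_k>0]<0.98$, so $\lambda_k<\mu_kT_0$.

*(A3).* Against $S\supseteq I$, a transient gate earns at most $2\mu_kT_0(\eta W+\eta^4)<\lambda_k$. For any other player, $T=T_0(1+\eta Qt)$ gives

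$$\frac{R_k(S\cup\{k\},T)}{\mu_kT_0q_k(C)}=(1+\eta Qt)(1-\eta y+\epsilon),\qquad|\epsilon|\le\eta/8.\tag{8}$$

If $Qt\ge-W$, this is within $\eta/4$ of $1+\eta z_{l_k}(S,t)$. If $Qt\le-W-1$, it is at most $1-\eta(W+7/8)$, and $z_{l_k}(S,t)<\theta_k$. Readings and thresholds are integers, so comparison with (7) proves the case $C=C_k$.

The right side of (8) is always at most $1+2\eta W$. It is at least $1-2\eta W$ when $t\ge0$. The ratio in (7) is within $2\eta W$ of 1. The other two cases therefore follow from (5).

For Appendix D, we record that the comparisons for incumbents, and for non-transient players in their home context, have margin

$$|R_k-\lambda_k|\ge\mu_kT\eta^3.\tag{9}$$

Indeed, these margins are at least $\mu_kTp/8$ and $\mu_kT_0q_k(C_k)\eta/8$, respectively.

*(A4).* Since $\rho_k=0$, the objective is the expected value of the winner's $\mu_k$. Every mean other than the giant's is at most 2. Moreover, $P[B_g>1]\ge\Phi(1)>0.8$. By Markov's inequality, some other $B_j$ exceeds 1 with probability at most $N\kappa(H+1)<0.1$. By (6), the giant wins with probability at least $1/2$ whenever it is present.

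### 6. Verification of Properties 1–3

Adding a competitor strictly lowers a winning probability, so Property 2 holds strictly.

Every winning probability is at least its value against all operators, which is at least $p\eta/2$. By (6), it changes by at most $2\eta^4$ between consecutive durations. Hence

$$R_k(S,T+1)-R_k(S,T)\ge\mu_k\big(p\eta/2-2T\eta^4\big)>0\qquad(T<\Lambda),$$

because $T\le2/\eta$. This gives Property 1.

For Property 3, note that $v(T)^2=E\,a^{|i-j|}$, with $i,j$ independent and uniform on $\{1,\dots,T\}$. For $1\le m\le T$,

$$P[|i-j|\ge m]=(1-m/T)(1-(m-1)/T),$$

which increases with $T$. So $v(T)$ is nonincreasing. The winner maximizes $\mu_k/v(T)+\sigma_k\zeta_k$. For fixed $\zeta$, the mean of the maximizer is nondecreasing in $1/v(T)$. Thus $U(S,T)$ is nondecreasing in $T$.

### 7. Running time

All required precisions have $O(L^2\log^2W)$ bits. The $c_k$ are found by bisection. Each $q_k(C)$ is an integral over a half-line of at most $L+3$ factors, each of which is $\phi$ or $\Phi$ of an affine function. Its Lipschitz constant in $c_k$ has polynomial bit length, so a rational approximation of $c_k$ suffices.

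For a polynomially large $m$, truncate the integral to $|\zeta_k|\le m$, and split it wherever an affine argument equals $\pm m$. On each piece, each factor is within $2^{-m}$ of a constant or of a Taylor polynomial of degree $O(m^2)$. Integrating the product of these polynomials gives (7) in polynomial time. ∎

## Appendix B. Proof of Proposition 3

*(a)* Take $Q=1$, $K=b^r$, $L=r$ and $n_l=b^{r-l}$. Put $\gamma_1=\Gamma_1=0$ and

$$(\gamma_{l+1},\Gamma_{l+1})=\begin{cases}(\Gamma_l-(b-1)n_l,\ \Gamma_l),& l\text{ odd},\\ (\Gamma_l,\ \Gamma_l-(b-1)n_l),& l\text{ even}.\end{cases}$$

Level $l$ has two blocks $E_l$ and $D_l$, each with $b-1$ gates of weight $n_l$. Their $i$th gates have thresholds $\gamma_l+in_l$ and $\Gamma_l+in_l$, respectively. Only the gates of $E_1$ are transient. The plain market has $2r(b-1)+r+1\le2rb$ operators.

Fix $0\le t<b^r$, with base-$b$ digits $x_1,\dots,x_r$, most significant first. Put $t_l=t\bmod bn_l$, so that $t_{l+1}=t_l-x_ln_l$. We prove the following by induction on $l$.

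- **(B1)** $z_l(S_i,t)=\Gamma_l+t_l$ for all $i\ge l$.
- **(B2)** $S_l$ contains exactly the first $x_l$ gates of $E_l$. It contains all of $D_l$ if $l$ is odd, and none if $l$ is even.
- **(B3)** For $i>l$, $S_i$ contains exactly the first $x_l$ gates of $D_l$. It contains none of $E_l$ if $l$ is odd, and all if $l$ is even.

For $l=1$, these follow from (A1)–(A3). Assume them for some $l<r$. Subtracting the weights present on level $l$ gives

$$z_{l+1}(S_l,t)=\gamma_{l+1}+t_{l+1},\qquad z_{l+1}(S_i,t)=\Gamma_{l+1}+t_{l+1}\quad(i>l).$$

This proves (B1) for $l+1$. By (A3), it also proves the assertions about the first $x_{l+1}$ gates.

If $l$ is odd, then $\Gamma_{l+1}-\gamma_{l+1}\ge n_l=bn_{l+1}>t_{l+1}$. The first reading is then below all thresholds of $D_{l+1}$, and the second is above all thresholds of $E_{l+1}$. If $l$ is even, then $\gamma_{l+1}-\Gamma_{l+1}\ge n_l$ and both comparisons reverse. This completes the induction.

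The set $S_r$ reveals $x_l$ through $D_l$ for $l<r$, and $x_r$ through $E_r$. The $b^r$ values of $t$ therefore give different sets.

*(b)* In this market, $\log\Lambda=O(\log^2N)$ for fixed $r$. Intermediate values of $N$ are reached by adding transient gates of threshold $K$, which never enter.

Divide each $R_k$ and $\lambda_k$ by $\mu_k$. This preserves all entry decisions and Properties 1 and 2. It makes $U(S,T)=1$ for every nonempty $S$, because winning probabilities sum to one. Call this the base instance.

Let $\mathcal P$ be the set of pairs $(k,S)$ in which $S$ is one of the $b^r$ sets above and $k\in S$. Counting only the gates of $D_1$ gives

$$|\mathcal P|\ge b^r(b-1)/2=\Omega(N^{r+1}).$$

For $(k,S)\in\mathcal P$, modify the base instance by adding $\epsilon T$ to the single function $R_k(S,T)$. For small enough $\epsilon>0$, all entry decisions and Properties 1–3 are preserved, since only finitely many strict inequalities must be maintained. A duration is now optimal exactly when $S_r(T)=S$.

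Choose the pair uniformly at random and fix the algorithm's random bits. Suppose it makes at most $m$ evaluations. It can succeed only if its run on the base instance queries the chosen pair or returns a duration inducing $S$. At most $m+N$ pairs qualify. Averaging over the random bits gives $m+N\ge2|\mathcal P|/3$. ∎

## Appendix C. Proof of Proposition 4

### 1. A cascade for Subset Sum

We are given $n$ nonnegative integers with total $A$, and a target $1\le\beta\le A$. Deciding whether some subset sums to $\beta$ is NP-complete.

Choose $d$, pad the list with zeros so that $d$ divides $n$, and split it into $d$ equal groups. Put $b=2^{n/d}$. For $0\le x<b$, let $f_l(x)$ be the sum of the items of group $l$ selected by the bits of $x$. For $0\le t<b^d$ with digits $x_1,\dots,x_d$, put $\Sigma(t)=\sum_lf_l(x_l)$.

Take $Q=A+1$, $K=b^d$ and $L=d+2$. The gate set $\mathcal G$ has no transient gates and is defined as follows.

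- Level $l\le d$ has $b-1$ gates. The $i$th has threshold $iQb^{d-l}$ and weight $Qb^{d-l}-f_l(i)+f_l(i-1)\ge1$.
- Level $d+1$ has one gate, of threshold $\beta+1$ and weight $Q$.
- Level $d+2$ has one gate $u$, of threshold $\beta$ and weight $2Q$.

The rival has threshold $-Q$.

For $X\subseteq\mathcal G$, let $\Psi(X)=\{k\in\mathcal G:z_{l_k}(X,t)\ge\theta_k\}$. This map reverses inclusions. Each level depends only on earlier levels, so $\Psi$ has a unique fixed point $X^*$, and $\Psi^L(X)=X^*$ for every $X$. For $t<0$ we have $X^*=\emptyset$.

For $0\le t<K$ and $l\le d+1$, we claim that

$$z_l(X^*,t)=Q\,(t\bmod b^{d-l+1})+\sum_{j<l}f_j(x_j).$$

This is clear for $l=1$. The last sum lies in $[0,Q)$, so exactly the first $x_l$ gates of level $l\le d$ belong to $X^*$. Their total weight is $x_lQb^{d-l}-f_l(x_l)$, which gives the claim for $l+1$.

In particular, level $d+1$ reads $\Sigma(t)$. Gate $u$ reads $\Sigma(t)$ if $\Sigma(t)\le\beta$, and reads $\Sigma(t)-Q\in[-Q,0)$ otherwise. Consequently

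$$\Sigma(t)=\beta\iff u\in X^*\iff z_{L+1}(X^*,t)<-Q.\tag{10}$$

For each entry rule, we now arrange that the giant enters exactly when $0\le t<K$ and $\Sigma(t)=\beta$. For $t<0$, (A1) and (A3) exclude it from every equilibrium and from every $S_i$ with $i\ge2$. For $t\ge K$, nobody enters. So assume $0\le t<K$.

### 2. Rules (R3) and (R4)

By (A1) and (A3), every equilibrium contains $I$ and exactly one of $g$ and $o$.

For (R3), give the gates and the rival the home context $\{g\}$. Then $I\cup\{o\}\cup\mathcal G$ is always an equilibrium. The only possible equilibrium containing the giant is $I\cup\{g\}\cup X^*$. It is an equilibrium exactly when the rival declines to enter, which by (10) means $\Sigma(t)=\beta$.

For (R4), give the gates the home context $\{o\}$ and the rival the home context $\emptyset$. Then $I\cup\{g\}$ is always an equilibrium. The only possible equilibrium without the giant is $I\cup\{o\}\cup X^*$. It is an equilibrium exactly when $\Sigma(t)\ne\beta$.

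For $G>4$, (A4) shows in both cases that the selected equilibrium contains the giant exactly when $\Sigma(t)=\beta$.

### 3. Rules (R1) and (R2)

Replace each gate $k$ by two copies with the same level and weight.

- The copy $k^-$ has home context $\emptyset$ and threshold $\theta_k$.
- The copy $k^+$ has home context $\{g,o\}$ and threshold $\theta_k-\sum_{j\in\mathcal G,\,l_j<l_k}w_j$.

The rival has home context $\emptyset$. Write $X^\pm$ for the copies of a set $X\subseteq\mathcal G$, and put $X_1=\mathcal G$ and $X_{i+1}=\Psi(X_i)$.

We claim that, until the rival is first missing from an odd round,

$$S_i=\begin{cases}I\cup\{g,o\}\cup\mathcal G^+\cup X_i^-,& i\text{ odd},\\ I\cup X_i^+,& i\ge2\text{ even}.\end{cases}$$

The case $i=1$ is (A2). Against the odd form, (A3) excludes $g$, $o$ and all copies $k^-$. The shifted threshold of $k^+$ cancels the weight of $\mathcal G^+$, so $k^+$ enters exactly when $k\in\Psi(X_i)$. Against the even form, $g$ and all copies $k^+$ enter, and $k^-$ enters exactly when $k\in\Psi(X_i)$. The rival enters exactly when $z_{L+1}(X_i,t)\ge-Q$. This proves the claim.

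Since $X_1\supseteq X^*$ and $\Psi$ reverses inclusions, $X_i\subseteq X^*$ for even $i$. If $\Sigma(t)\ne\beta$, then (10) gives $z_{L+1}(X_i,t)\ge z_{L+1}(X^*,t)\ge-Q$. The rival is then in every odd round, and the giant is in no even round.

If $\Sigma(t)=\beta$, recall that $X_i=X^*$ for $i\ge L+1$. So $o\notin S_{i+1}$ for some even $i\le L+2$, and then $g\in S_{i+2}$. Even rounds are nested. The giant therefore enters under (R2), and under (R1) for every even $r\ge d+6$.

### 4. Conclusion of the proof

The number $N$ of operators does not depend on $G$, so we may take $G=2^{N+3}$. By (A4), a duration that encodes a solution has value at least $2^{N+2}$, and every other duration has value at most 2. A $2^{-N}$-approximation therefore returns a solution whenever one exists. Taking $d=n$ gives a polynomial-time reduction and proves (a).

For (b), we use the sparsification lemma [8] and the standard reduction from 3-SAT to Subset Sum. Under ETH, they give a constant $\alpha>0$ such that Subset Sum on $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{\alpha n})$.

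Fix $r$ and take $d=r-6$. The market is computed in time $O((n2^{n/d})^{c_0})$ for an absolute constant $c_0$, and this also bounds its length. An $O(\ell^{cr})$ algorithm would solve Subset Sum in time

$$O\big((n2^{n/d})^{c_0\max(1,cr)}\big).$$

Take $c=\alpha/(4c_0)$ and $d\ge\max(6,2c_0/\alpha)$. Then $r\le2d$, and the time is at most $2^{\alpha n/2}$ times a polynomial in $n$. This contradicts ETH. ∎

## Appendix D. Proof of Proposition 5

*(a)* Take the plain market of the cascade in Appendix C.1 with $d=n$. It has $n+2$ gates and $n+3$ incumbents. For $T\le\Lambda$, entry is strictly dominant for the incumbents by (A1). Then (A3) determines the gates level by level through strict dominance, and the outcome is $I\cup X^*$. For $0\le t<2^n$, the first $n$ gates spell out the bits of $t$. For $T>\Lambda$, nobody enters.

*(b)* We change this market so that entry is unaffected, gate $u$ raises the objective, and all other gates are neutral to first order.

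Put $\omega=\eta^4$. Replace $(\mu_k,\sigma_k,\lambda_k)$ by

$$\big(1+\omega(\mu_k-1),\ \omega\sigma_k,\ \lambda_k/\mu_k\big).$$

This preserves the ranking of the bids. For any choice of $\rho_k\in[0,1)$, the revenue per slot conditioned on the bid becomes $1+\omega V_k'$, where, in terms of the old parameters,

$$V_k'=\mu_k-1+\rho_kv(T)\sigma_k\zeta_k.$$

Since $E|V_k'|\le1$, the new revenue differs from the old $R_k/\mu_k$ by at most $T\omega$. By (9), the game remains dominance solvable with the same outcome. Its objective is $1+\omega E[V'_{\rm winner}]$.

To choose the correlations, return to the ideal bids. Let $m_k=EB_k$ and $Z=\max_{j\in I}B_j\ge0$. For a gate $k$, define

$$e_k=E[B_k-Z;\,B_k>Z],\qquad e_k'=E[B_k-m_k;\,B_k>Z].$$

We have $-1/100\le m_k<0$ and $P[Z=0]\ge p$. By (1), $1/4\le\int_0^\infty h_k\le1$. Hence

$$p\eta\kappa^L/4\le e_k<e_k'\le\eta w_k.\tag{11}$$

Set $\rho_k^*=1$ for the incumbents, $\rho_k^*=1-e_k/e_k'$ for gates $k\ne u$, and $\rho_u^*=1-e_u/(2e_u')$. Put $V_k=m_k+\rho_k^*(B_k-m_k)$. For a gate,

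$$E[V_k-Z;\,B_k>Z]=e_k-(1-\rho_k^*)e_k'.$$

This equals $e_u/2$ for $k=u$, and zero otherwise.

For $S\supseteq I$, the ideal bids satisfy

$$E[V_{\rm winner}]=E[Z]+\sum_{\text{gates }k\in S}E[V_k-Z;\,k\text{ wins}].$$

On the event $B_k>Z$, both $V_k$ and $Z$ lie in $[m_k,B_k]$. On this event, $k$ can lose only if another gate has $B_j>0$. That happens independently, with probability at most $\eta W$. Replacing "$k$ wins" by "$B_k>Z$" therefore changes the sum by at most $\eta W\sum_ke_k'\le\eta^2W^2$.

Choose rational $\rho_k\in[0,1)$ within $\eta^2$ of $\rho_k^*$. This takes polynomial time by (11) and the method of Appendix A.7, because

$$e_k=\int_0^\infty F_\emptyset(y)P[B_k>y]\,dy,\qquad e_k'=E[(B_k-m_k)F_\emptyset(B_k);B_k>0].$$

Then $E|V_k'-V_k|\le\eta^2$ and $E[V_k^2]\le1$. By (6) and the Cauchy–Schwarz inequality, passing from the ideal to the actual market changes the winner's expected value by at most $2N\eta^2$. Altogether, for every $T\le\Lambda$ and $S\supseteq I$,

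$$\left|\frac{U(S,T)-1}{\omega}-E[Z]-\frac{e_u}2\,1_{\{u\in S\}}\right|\le\eta^2(W^2+2N)\le\eta\kappa^{L+3}.$$

By (11), $e_u/2\ge\eta\kappa^{L+1}$. Every duration at which $u$ enters is therefore strictly better than every duration at which it does not. By (10), an optimal duration encodes a solution of the Subset Sum instance whenever one exists. ∎

## References

[1] G. Saha, A. A. Abouzeid, Z. Khan, and M. Matinmikko-Blue, "On the optimal duration of spectrum leases in exclusive license markets with stochastic demand," arXiv:2102.09153, 2021.

[2] G. Saha and A. A. Abouzeid, "Optimal spectrum partitioning and licensing in tiered access under stochastic market models," arXiv:2102.09162, 2021.

[3] A. Aradillas-Lopez and E. Tamer, "The identification power of equilibrium in simple games," *Journal of Business & Economic Statistics*, vol. 26, no. 3, 2008.

[4] P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim, "Combinatorial contracts," in *Proc. IEEE FOCS*, 2021, arXiv:2109.14260.

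[5] S. Coniglio, N. Gatti, and A. Marchesi, "Computing a pessimistic leader-follower equilibrium with multiple followers: the mixed-pure case," arXiv:1808.01438, 2018.

[6] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM SODA*, 2010.

[7] L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, vol. 9, no. 2, 1977.

[8] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.
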